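# Redraw-and-Discard Compensation: Interpolation Reduces to Forecasting for Irregularly Sampled Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

An ODE-RNN reads an irregularly sampled sequence in one direction, whereas interpolation needs the observations on both sides of the query. Spline compensation brings in the later observations, but its guarantee requires a smooth, noise-free signal, and applying it after training can increase the error. We prove that under independent random sampling times, interpolation reduces to forecasting with no smoothness, Markov or stationarity assumption. The reduction, *redraw-and-discard compensation* (RDC), uses a trained probabilistic forecaster as a black box and runs in polynomial time. Suppose the forecaster has excess log loss $\epsilon$ per observation on finite-valued sequences of length $n$. Given $(1+\delta)n$ observations, RDC comes within $\tilde O(\sqrt{\epsilon/\delta}+(\delta n)^{-1/3})$ of the log loss of the Bayes interpolator that sees slightly fewer than $n$. A companion Hellinger bound is minimax optimal up to a constant, and it yields a mean squared error bound for noisy real-valued signals. The sampling requirement is asymptotically sharp: if one-way functions exist, no polynomial-time reduction works with $n/(1+\delta)$ observations.

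## 1 Introduction

ODE-RNNs and their probabilistic variants are standard models for irregularly sampled time series (Rubanova et al., 2019; De Brouwer et al., 2019). They are forecasters: the output at time $t$ depends only on earlier observations. When they are used for interpolation, everything observed after $t$ is ignored, and the output jumps whenever new data arrive.

Shi et al. (2020) correct this with cubic spline smoothing compensation (CSSC). Their error bound is proportional to $\|(x-o)^{(4)}\|_\infty\tau^4$, where $x$ is the signal, $o$ is the network output and $\tau$ is the largest gap. A small forecasting loss does not control this fourth derivative. In their sparsest MuJoCo setting, adding CSSC to an already trained network raises the error from 0.0113 to 0.0136. They leave noisy data, rough signals and other base models untreated. This raises a basic question: **can every good forecaster be turned into a good interpolator after training?**

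Bayes' rule is the obvious attempt. One inserts a candidate value at the query time and weights it by the model's likelihood of the whole sequence. However, an error of $\epsilon$ per observation accumulates to $n\epsilon$, and the result can be useless on long sequences. Leaving out $k$ values and integrating over them reduces this term to $n\epsilon/k$. Removing the dependence on length then requires $k$ proportional to $n$, and such integrals are intractable in general.

We introduce *redraw-and-discard compensation* (RDC), which competes with this intractable procedure using polynomially many forward passes. RDC starts with slightly more observations than the forecaster was trained on. It replaces some observed values by samples from the model and throws other observations away. An entropy balance shows that the predictor obtained at a random stage of this process is accurate at new times. Its error bound involves only the forecasting error and the Bayes losses, with no mixing time or memory length.

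We also prove two lower bounds. The first shows that the Hellinger bound is optimal up to a constant, even with unlimited computation. The second shows that the training density is a computational threshold. The reduction works on slightly denser data, and it is cryptographically impossible on slightly sparser data.

## 2 Related Work

Classical smoothers add a backward pass to a filter, using the transition law of a state-space model (Rauch et al., 1965). Neural versions keep that structure (Ansari et al., 2023). Herrera et al. (2021) prove that a variant of ODE-RNN converges to the optimal one-sided predictor. Yu & Verdú (2006) construct two-sided models for discrete stationary sources.

Another line relates causal and noncausal errors through integral identities (Guo et al., 2005; Weissman, 2010; see also the area theorem in Méasson et al., 2008). The closest result to our setting is that of Gorle & Weissman (2026). For observations at Poisson times, they express the causal loss as an average of smoothing losses over lower sampling rates, and they also treat mismatched signal laws. The smoothers in these identities are exact posteriors. Inequality (3) below is an elementary relative of these identities. Our contribution is an efficient algorithm that competes with it.

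Known computational results for general models are mostly negative. Conditioning an autoregressive model involves #P-hard normalizing constants (Pachet & Roy, 2026), and posterior sampling can be cryptographically hard even when unconditional sampling is easy (Gupta et al., 2024). We know of no earlier polynomial-time conversion of an arbitrary approximate forecaster into a near-Bayes interpolator whose error does not grow with the length.

Our proofs borrow several ideas. Replacing true samples by synthetic ones is a hybrid argument (Yao, 1982), with relatives in Vadhan & Zheng (2012) and Kothari & Livni (2018). Liu et al. (2024) use entropy dissipation to analyze Gibbs samplers that do not mix. Bounding overfitting by mutual information follows Russo & Zou (2016) and Xu & Raginsky (2017). Hiding the current value among random candidates is the auxiliary-variable device of Andrieu et al. (2010). Our hardness example combines secret sharing with a cryptographic primitive, as do Krawczyk (1993) and Arnon et al. (2026).

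## 3 Methods

Sec. 3.1 sets up the problem and Sec. 3.2 describes the forecaster. Secs. 3.3 and 3.4 define RDC. Sec. 3.5 states its error bounds, and Sec. 3.6 treats real-valued signals.

### 3.1 Problem Definition

Let $X$ be a random signal on $[0,1]$ with an arbitrary law. An observation is a pair $Z=(T,V)$. The time $T$ has a non-atomic law $\lambda$ and is independent of $X$. The value $V\in\mathcal V$ is $X(T)$ or a noisy reading of it. Given $X$, the observations $Z_1,Z_2,\dots$ are i.i.d. We see $Z_{1:m}$ and must predict the value of a fresh observation $(T,V)$ from its time.

All spaces are standard Borel. Densities on $\mathcal V$ refer to a finite measure $\rho$, which is counting measure for finite alphabets. The Bayes interpolator $p_j(\cdot\mid t)$ is the density of $V$ given $T=t$ and $Z_{1:j}$. Its loss is

$$L_j=-\mathbb E\log p_j(V\mid T).$$

We assume that these densities exist and that $L_j$ is finite for $j\le m$. This is automatic for finite alphabets. For $i\le j$ we have $L_i-L_j=\mathbb E\,\mathrm{KL}(p_j\|p_i)\ge0$.

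Write $d_{\rm H}^2(\nu,p)=1-\int\sqrt{\nu p}$ for the squared Hellinger distance. The *interpolation error* of a predictor $\nu$ is

$$\mathcal E(\nu)=\mathbb E\,d_{\rm H}^2\big(\nu(\cdot\mid T),\,p_m(\cdot\mid T)\big).$$

### 3.2 Background on Forecasters

A forecaster maps the earlier observations and the next time to a density for the next value. An ODE-RNN with a probabilistic output layer is one example. Sorting $n$ observations by time and making one forward pass gives

$$q(z_1,\dots,z_n)=\prod_{i=1}^n q\big(v_{(i)}\mid t_{(i)},z_{(1)},\dots,z_{(i-1)}\big).$$

This function is symmetric in its arguments, and for fixed times it is a probability density in the values. We use it only at length $n$. It need not be consistent across different sets of times.

We assume that $\log q$ is bounded, and let $\Lambda$ bound its change when one value is changed. If the one-step log-densities lie in $[-b,b]$, we may take $\Lambda=2bn$. This quantity affects only the number of forward passes needed.

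The excess loss per observation over the optimal forecaster is

$$\epsilon=\frac1n\Big(-\mathbb E\log q(Z_{1:n})-\sum_{j=0}^{n-1}L_j\Big).\tag{1}$$

Indeed, the sum is the entropy of the values given the times. By the chain rule in time order, it is also the optimal total forecasting loss.

Our benchmark is *exact infilling* of $k$ values under $q$. Put $Y=Z_{1:n-k}$, and let $\bar q$ be $q$ with the values of its last $k$ arguments integrated out. The loss of exact infilling per value is

$$\ell_k=-\frac1k\,\mathbb E\log\frac{q(Z_{1:n})}{\bar q(Y,T_{n-k+1:n})}.\tag{2}$$

Gibbs' inequality gives $\mathbb E\log\bar q\le-\sum_{j<n-k}L_j$. Hence

$$\ell_k\le L_{n-k}+\frac{n\epsilon}{k}.\tag{3}$$

Computing $\bar q$ directly takes $|\mathcal V|^k$ forward passes.

### 3.3 Redraw-and-Discard Compensation

Let $m=n+s$. Fix integers $M\ge1$ and $1\le k\le n$ with $s\ge2k$. Shuffle the observations, so that $Z_1,\dots,Z_m$ are in random order.

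A *state* $(j,W)$ consists of the remaining observations $Z_{1:j}$ and a list $W$ of $r$ synthetic observations, with $j+r\ge n$. The initial state is $(m,\varnothing)$. When $r<k$, draw independent uniform subsets $A_1,\dots,A_M$ of $\{n-k+1,\dots,j-1\}$, each of size $k-r-1$. The *predictor of the state* is

$$\nu_j(v\mid t)\ \propto\ \exp\Big(\frac1M\sum_{l=1}^M\log q\big(Y,Z_{A_l},W,(t,v)\big)\Big).\tag{4}$$

Every call to $q$ contains exactly $n$ observations. There are two moves.

1. **Redraw** ($\mathsf R$). Sample $\tilde V\sim\nu_j(\cdot\mid T_j)$, append $(T_j,\tilde V)$ to $W$, and remove $Z_j$.
2. **Discard** ($\mathsf D$). Remove $Z_j$.

Redraws introduce the errors that the model tolerates, until it becomes sensitive to further errors. Discards leave the expected log-likelihood unchanged and weaken the dependence of $W$ on the remaining data.

**Computational complexity.** For a finite alphabet, a redraw or a query costs $M|\mathcal V|$ forward passes. The Monte Carlo error in our bounds is

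$$\beta=\Lambda^2/(2M).$$

Thus $O(\lceil b^2n^2/\beta\rceil\,|\mathcal V|)$ passes suffice for each redraw or query. RDC makes fewer than $k$ redraws, and they are shared by all queries.

### 3.4 Inference and Training

Put $\pi=k/(k+s)$. Call a word in the letters $\mathsf R,\mathsf D$ *open* if it has fewer than $k$ letters $\mathsf R$ and fewer than $s$ letters $\mathsf D$. Inference has three steps.

1. Choose a length uniformly from $\{0,\dots,k+s-1\}$. Draw that many independent letters, each equal to $\mathsf R$ with probability $\pi$. Repeat this whole step until the word is open, which takes at most three attempts on average.
2. Apply the moves in the word, starting from $(m,\varnothing)$.
3. Return the predictor $\nu$ of the final state.

RDC needs no training of its own. If the training sequences also have $m$ observations, one drops $s$ of them at random and fits the forecaster by maximum likelihood. Up to a constant, the population objective is then (1). No densely sampled ground truth is required.

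### 3.5 Interpolation Error Bound

Put $c_k=1+2/\sqrt k\le3$, and let $\eta=L_{n-k}-L_m$ be the improvement in Bayes loss between $n-k$ and $m$ observations. Expectations include the randomness of RDC.

**Theorem 1.** *For every signal law and every forecaster as above, RDC satisfies*

$$\mathcal E(\nu)\ \le\ c_k(\ell_k-L_m+\beta)\ \le\ c_k\Big(\frac{n\epsilon}{k}+\eta+\beta\Big).$$

The proof is in Appx. B. With $s=\delta n$ and $k=s/2$, the bound is at most $3(2\epsilon/\delta+\eta+\beta)$. It has no factor depending on the length or on the size of $\mathcal V$.

The term $\eta$ reflects that a model of length $n$ need not know what further observations would reveal. For log loss it disappears if we compare with the Bayes interpolator at $n-k$ observations.

**Theorem 2.** *Let $\mathcal V$ be finite and put $\bar\nu=(1-\pi)\nu+\pi/|\mathcal V|$. Then*

$$-\mathbb E\log\bar\nu(V\mid T)\ \le\ c_k(\ell_k+\beta)+\frac ks\Big(1+\frac18\log^2\frac{|\mathcal V|}{\pi}\Big).$$

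*In particular, let $s=\delta n$ with $\delta\le1$, and let $k=\gamma s$ with $\max\{\sqrt{\epsilon/\delta},\,s^{-1/3},\,\beta\}\le\gamma\le1/2$. Then, with an absolute implied constant,*

$$-\mathbb E\log\bar\nu(V\mid T)\ \le\ L_{n-k}+O\big(\gamma\log^2(|\mathcal V|/\gamma)\big).$$

The proof is also in Appx. B. The first inequality is informative even for a badly misspecified forecaster. As $k$, $s/k$ and $M/\Lambda^2$ grow, RDC matches the loss of exact infilling with leading constant one.

### 3.6 Extension to Real-Valued Signals

Theorem 1 allows continuous values, but normalizing (4) then requires an integral. The following variant avoids it.

Let $\rho$ be a probability measure that we can sample. Place each observed value at a uniform position in a list of $J$ values, whose other entries are independent draws from $\rho$. A redraw chooses from this list with weights proportional to (4). At a query time $t$, draw $J$ fresh values from $\rho$ and return their mean $\hat x(t)$, again weighted by (4). Each redraw or query costs $MJ$ forward passes.

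**Theorem 3.** *Let $\mathcal V$ be a subset of Euclidean space with diameter $D$, and suppose $p_j\le B$ for all $j\le m$. Let $\bar x_j(t)$ be the mean of $p_j(\cdot\mid t)$. Then*

$$\mathbb E\|\hat x(T)-\bar x_m(T)\|^2\ \le\ 6D^2c_k\Big(\frac{n\epsilon}k+\eta+\beta\Big)+\frac{16D^2B}{J}.$$

The proof is in Appx. C. The density condition holds whenever the density of $V$ given $(X,T)$ is at most $B$. If the noise has mean zero, the left side is exactly the excess of $\mathbb E\|\hat x(T)-X(T)\|^2$ over the minimum mean squared error.

Training at several lengths removes $\eta$ here as well. Suppose the excess loss is at most $\epsilon$ at every length in $[(1-3\delta)m,m]$, where $\delta\le1/4$ and $\delta m$ is an integer. Choose $n$ uniformly among the first $\delta m$ of these lengths, take $k\le\delta m$, and keep $n+2k$ observations. The $L_j$ decrease within $[-\log B,0]$, and each decrement appears in at most $3k$ of the windows. Hence $\eta$ has average at most $3k\log B/(\delta m)$.

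Take $k\asymp m\sqrt{\epsilon\delta/\log B}$, assuming this lies in $[1,\delta m]$. The mean squared error then exceeds the optimum for $(1-3\delta)m$ observations by $O(D^2\sqrt{\epsilon\log B/\delta})$, plus the two Monte Carlo terms.

## 4 Lower Bounds

### 4.1 Optimality of the Error Bound

**Theorem 4.** *There is an absolute constant $k_0$ with the following property. Let $k_0\le k\le n/4$, $m=n+2k$ and $\alpha_1,\alpha_2\in[2^{3-k},1]$. Consider any procedure, of unlimited computational power, that maps $q$ and $Z_{1:m}$ to a predictor $\nu$. Then some noise-free signal law on three symbols and some forecaster satisfy*

$$\frac{n\epsilon}{k}\le\alpha_1,\qquad \eta\le\alpha_2,\qquad \mathcal E(\nu)\ge\frac{\alpha_1+\alpha_2}{20}.$$

The proof is in Appx. D. Together with Theorem 1, it shows that the minimax error over this class is of order $\alpha_1+\alpha_2$, and that this order is attained in polynomial time.

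### 4.2 Hardness Below the Training Density

**Theorem 5.** *Assume that one-way functions exist. Fix a rational $\delta>0$ and let $n=\lceil(1+\delta)m\rceil$. There are efficiently samplable, noise-free binary signals and polynomial-time forecasters such that, as $m\to\infty$:*

1. *$\epsilon\to0$ and $L_{\lfloor m/2\rfloor}\to0$;*
2. *every randomized polynomial-time algorithm given $Z_{1:m}$, $T$ and the forecaster's code predicts $X(T)$ with probability at most $1/2+o(1)$.*

The proof is in Appx. D. For these signals, Bayes interpolation is already almost perfect with $m/2$ observations. No efficient method beats guessing with $m$ observations. By Theorem 1, RDC is almost perfect with $(1+2\delta)m$.

### 4.3 Ablation Examples

**The effect of redrawing.** Let $X\equiv0$ and $\mathcal V=\{0,1\}$. Let $q$ be the equal mixture of the uniform law on $\{0,1\}^n$ and the uniform law on strings with at most $\sqrt n$ ones. Then $\epsilon=O(n^{-1/2}\log n)$. Next to any $n-1$ true observations, both candidate values have the same likelihood. So Bayes' rule under $q$ returns a fair coin, as does any average of it over subsamples.

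**The effect of spare observations.** Let the values be independent fair bits, and let

$$q=2^{-n}\big(1+(1-1/n)(-1)^{\sum_i v_i}\big).$$

Then $\epsilon\le(\log n)/(2n)$. With $s=0$ there is only one subset in (4), and every predictor assigns probability $1-1/(2n)$ to one value. The Bayes interpolator is a fair coin, so redraws alone fail.

## 5 Discussion

**Limitations.** The results are theoretical, and no experiments were run. The worst-case number of forward passes is cubic in $n$, far above the cost of CSSC. RDC needs a probabilistic forecaster and i.i.d. sampling times, and its guarantees are averaged over the query time. Its output need not be smooth or pass through the observations. For real values the cost grows with $B$, which can be large in high dimension.

**Future work.** Theorem 1 is useful when $m-n$ is much larger than $n\epsilon$, while Theorem 5 concerns $m$ a constant fraction below $n$. The window between them, including $m=n$, remains open. So does the optimal number of forward passes.

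## 6 Conclusion

Under random sampling, an accurate forecaster can be converted efficiently into a near-optimal interpolator, whatever its architecture. The conversion needs a small fraction of spare observations and tolerates noise and rough signals. Its Hellinger error is minimax optimal up to a constant. Assuming one-way functions, its sampling requirement is asymptotically sharp.

## Appendix A. Proof of the Entropy Balance

Entropies $H$ are taken relative to $\lambda$ for times and $\rho$ for values. We use the following standard facts: $d_{\rm H}$ is a metric, $\mathrm{TV}^2\le2d_{\rm H}^2\le\mathrm{KL}$, and $\mathrm{TV}^2\le\mathrm{KL}/2$.

Let $G$ be either $X$ or a constant. This appendix uses only two properties of the data: $Z_{1:m}$ is exchangeable given $G$, and $T_{j+1:m}$ has a bounded density given $(Z_{1:j},G)$ for every $j$. Appx. C needs this generality.

A word is *complete* if it has exactly $k$ letters $\mathsf R$ and $s$ letters $\mathsf D$. Fix a complete word and run it from $j=m$ down to $j=n-k$. Let $W_j$ be the synthetic list when $Z_{1:j}$ remains. Let $\xi_j$ denote the fresh random subsets in (4), which are independent of the data and of $W_j$. Define

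$$\Phi_j=\mathbb E\log q(Y,Z_A,W_j),\qquad F_j=\Phi_j+H(W_j\mid Z_{1:j},G),$$

$$I_j=I(Z_j;W_j\mid Z_{<j},G),\qquad e_j=-\mathbb E\log\nu_j(V_j\mid T_j).$$

Here $A$ is any subset of $\{n-k+1,\dots,j\}$ of size $k-|W_j|$, and $e_j$ is defined when $|W_j|<k$. These numbers depend only on the prefix of the word executed so far.

The choice of $A$ does not matter. Earlier moves read $Z_{n-k+1},\dots,Z_j$ only through uniform random subsets passed to the symmetric function $q$. Permuting these observations therefore preserves the joint law of $(Z_{1:j},W_j)$.

Each redrawn value has density at most $e^\Lambda/\rho(\mathcal V)$ given $G$, the data and the earlier draws. Thus $W_j$ has a bounded conditional density with respect to a finite measure. Its entropies, and hence $I_j$, are finite.

**Lemma 6.** *If the move at $j$ is a discard, then $F_{j-1}-F_j=I_j$. If it is a redraw, then*

$$F_{j-1}-F_j\ \ge\ e_j+I(V_j;W_j\mid T_j,Z_{<j},G)+H(T_j\mid Z_{<j},G)-\beta.\tag{5}$$

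*Proof.* For a discard, $W_{j-1}=W_j$ and $j-1+|W_j|\ge n$. We can therefore choose $A$ not containing $j$, which gives $\Phi_{j-1}=\Phi_j$. Removing $Z_j$ from the conditioning increases the entropy by $I_j$.

For a redraw, put

$$\phi_l(v)=\log q\big(Y,Z_{A_l},W_j,(T_j,v)\big),\qquad \hat U=\frac1M\sum_l\phi_l,\qquad U=\mathbb E_{\xi_j}\hat U.$$

Then $\mathbb E\hat U(V_j)=\Phi_j$ and $\mathbb EU(\tilde V)=\Phi_{j-1}$.

We first bound the Monte Carlo bias. Condition on the data and $W_j$, and let

$$\nu^u\propto\exp\Big(u\phi_1+\frac1M\sum_{l\ge2}\phi_l\Big).$$

By symmetry in $l$, the mean of $(\hat U-U)(\tilde V)$ equals the mean of $\int(\phi_1-U)\,\nu^{1/M}d\rho$. The same integral at $u=0$ has mean zero, because $\nu^0$ is independent of $\phi_1$. Its derivative in $u$ is $\mathrm{Cov}_{\nu^u}(\phi_1-U,\phi_1)$. The two functions have oscillations at most $2\Lambda$ and $\Lambda$, so this covariance is at most $\Lambda^2/2$. Hence $\mathbb E(\hat U-U)(\tilde V)\le\beta$.

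The normalizer of (4) is the same for $\tilde V$ and $V_j$. Therefore

$$\Phi_{j-1}-\Phi_j\ \ge\ \mathbb E\big[\hat U(\tilde V)-\hat U(V_j)\big]-\beta=\mathbb E\log\nu_j(\tilde V\mid T_j)+e_j-\beta.\tag{6}$$

By the chain rule, $H(W_{j-1}\mid Z_{<j},G)$ is the sum of the following three terms:

$$\begin{aligned}
H(W_j\mid Z_{<j},G)&=H(W_j\mid Z_{1:j},G)+I_j,\\
H(T_j\mid W_j,Z_{<j},G)&=H(T_j\mid Z_{<j},G)-I(T_j;W_j\mid Z_{<j},G),\\
H(\tilde V\mid T_j,W_j,Z_{<j},G)&\ge-\mathbb E\log\nu_j(\tilde V\mid T_j).
\end{aligned}$$

The last line follows by conditioning further on $\xi_j$. Add these lines to (6) and use

$$I_j-I(T_j;W_j\mid Z_{<j},G)=I(V_j;W_j\mid T_j,Z_{<j},G).$$

This gives (5). ∎

When $G$ is constant, define

$$K_j=\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(V_j\mid T_j,W_j,Z_{<j})\,\big\|\,\nu_j(\cdot\mid T_j)\big).$$

Since $e_j=K_j+H(V_j\mid T_j,W_j,Z_{<j})$, inequality (5) becomes

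$$F_{j-1}-F_j\ \ge\ K_j+H(Z_j\mid Z_{<j})-\beta.\tag{7}$$

**Lemma 7.** *Let $G$ be constant. Let $P$ be the law of $Z_j$ given $Z_{<j}$. Let $Q$ have the same time marginal as $P$, with the value drawn from $\nu_j$. Then $2\,\mathbb E\,d_{\rm H}^2(P,Q)\le K_j+2I_j$.*

*Proof.* Let $P'$ be the law of $Z_j$ given $(Z_{<j},W_j)$. Then $\mathbb E\,\mathrm{KL}(P'\|P)=I_j$, and the chain rule gives

$$\mathbb E\,\mathrm{KL}(P'\|Q)=I(T_j;W_j\mid Z_{<j})+K_j\le I_j+K_j.$$

By Jensen's inequality,

$$\mathrm{KL}(P'\|P)+\mathrm{KL}(P'\|Q)\ge-2\log\int\sqrt{dP\,dQ}\ge2d_{\rm H}^2(P,Q).$$

Take expectations. ∎

**Lemma 8.** *Suppose that making move $\mathsf R$ or $\mathsf D$ after the prefix $\sigma$ has a cost $a_{\mathsf R}(\sigma)\ge0$ or $a_{\mathsf D}(\sigma)\ge0$. Suppose also that every complete word has total cost at most $k\Delta$. Then the word $\sigma$ drawn by RDC satisfies*

$$\mathbb E_\sigma\Big[a_{\mathsf R}(\sigma)+\frac sk\,a_{\mathsf D}(\sigma)\Big]\le c_k\Delta.$$

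*Proof.* Let $w(\sigma)$ be the probability of $\sigma$ under independent letters, and let $\Omega$ be the sum of $w$ over open words. RDC draws each open $\sigma$ with probability $w(\sigma)/\Omega$.

Now generate independent letters until the word is no longer open, and complete it in the only possible way. An open $\sigma$ occurs as a prefix with probability $w(\sigma)$. It is then followed by $\mathsf R$ with probability $\pi$. Dropping the nonnegative costs of the forced moves gives

$$\pi\Omega\;\mathbb E_\sigma\Big[a_{\mathsf R}+\frac sk\,a_{\mathsf D}\Big]\le k\Delta.$$

The factor $\pi\Omega$ is the expected number of unforced redraws. It equals $\mathbb E\min(k,N)$, where $N$ counts the letters $\mathsf R$ before the $s$-th $\mathsf D$ in an infinite independent word. This negative binomial variable has mean $k$ and variance $k(1+k/s)\le3k/2$. Hence

$$\pi\Omega=k-\tfrac12\mathbb E|N-k|\ \ge\ k-\sqrt{3k/8}\ \ge\ k/c_k.$$

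This proves the claim. It also shows that each attempt in Sec. 3.4 succeeds with probability $\Omega/(k+s)\ge1/3$. ∎

## Appendix B. Proofs of the Error Bounds

In the setting of Sec. 3.1, $H(T_j\mid Z_{<j},G)=0$. The total change of $F$ is bounded as follows.

**Lemma 9.** *For every complete word and both choices of $G$, we have $F_{n-k}-F_m\le k\ell_k$.*

*Proof.* Initially $F_m=\mathbb E\log q(Z_{1:n})$. The times $T_W$ in the final list $W$ are the original times at a fixed set of $k$ indices larger than $n-k$. They are therefore i.i.d. with law $\lambda$ and independent of $(Y,G)$, so $H(T_W\mid Y,G)=0$. Gibbs' inequality for the values gives

$$H(W\mid Y,G)\le-\mathbb E\log\frac{q(Y,W)}{\bar q(Y,T_W)}.$$

Thus $F_{n-k}\le\mathbb E\log\bar q(Y,T_{n-k+1:n})$. Subtract $F_m$ and use (2). ∎

**Proof of Theorem 1.** Take $G$ constant, so that $H(Z_j\mid Z_{<j})=L_{j-1}$. Assign the costs

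$$a_{\mathsf R}=K_j+L_{j-1}-L_m\ge0,\qquad a_{\mathsf D}=I_j\ge0.$$

By Lemma 6, (7) and Lemma 9, every complete word costs at most $k\Delta$, where $\Delta=\ell_k-L_m+\beta$. Since $s\ge2k$, Lemma 8 gives

$$\mathbb E_\sigma\big[K_j+2I_j+L_{j-1}-L_m\big]\le c_k\Delta,\qquad j=m-|\sigma|.\tag{8}$$

Fix $\sigma$. In Lemma 7 the time marginal of $P$ is $\lambda$, and its conditional value density is $p_{j-1}$. So at a fresh time,

$$2\,\mathbb E\,d_{\rm H}^2(\nu_j,p_{j-1})\le K_j+2I_j.$$

Also $2\,\mathbb E\,d_{\rm H}^2(p_{j-1},p_m)\le L_{j-1}-L_m$. The triangle inequality gives

$$d_{\rm H}^2(\nu_j,p_m)\le2d_{\rm H}^2(\nu_j,p_{j-1})+2d_{\rm H}^2(p_{j-1},p_m).$$

Averaging and applying (8) proves the first bound. The second follows from (3). ∎

**Proof of Theorem 2.** Take $G=X$, and assign the costs $a_{\mathsf R}=e_j$ and $a_{\mathsf D}=I_j$. Both are nonnegative because $\rho$ is counting measure. By Lemmas 6, 8 and 9,

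$$\mathbb E_\sigma\Big[e_j+\frac skI_j\Big]\le c_k(\ell_k+\beta).\tag{9}$$

Fix $\sigma$. Given $X$, the observation $Z_j$ is independent of $Z_{<j}$ and has the same law as a fresh observation $Z$. Hence $I_j$ is the KL divergence of the law of $(X,Z_{<j},W_j,\xi_j,Z_j)$ from the law of $(X,Z_{<j},W_j,\xi_j,Z)$.

The loss $-\log\bar\nu$ lies in $[0,C]$, where $C=\log(|\mathcal V|/\pi)$. It exceeds $-\log\nu_j$ by at most $-\log(1-\pi)\le k/s$. Pinsker's inequality and the AM–GM inequality now give

$$-\mathbb E\log\bar\nu(V\mid T)\ \le\ e_j+\frac ks+C\sqrt{I_j/2}\ \le\ e_j+\frac skI_j+\frac ks\Big(1+\frac{C^2}8\Big).$$

Average over $\sigma$ and apply (9) to obtain the first claim.

For the second claim, the hypotheses give $n\epsilon/k=\epsilon/(\gamma\delta)\le\gamma$, $c_k-1\le2\gamma$ and $\pi\ge2\gamma/3$. Substitute these, together with (3) and $L_{n-k}\le\log|\mathcal V|$. ∎

## Appendix C. Proof for Real-Valued Signals

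**Proof of Theorem 3.** Regard $T'=(T,u_1,\dots,u_J)$, the time together with its list, as a new time variable. Regard the position $V'\in\{1,\dots,J\}$ of the true value as the new value. Use the reference measures $\lambda\otimes\rho^J$ and the uniform probability on $\{1,\dots,J\}$. Let $q'$ evaluate $q$ at the selected list entries. The redraws of Sec. 3.6 are exactly those of RDC for $Z'=(T',V')$ and $q'$.

The joint density of $Z'_{1:j}$ equals the joint density of $Z_{1:j}$ at the selected entries. Three facts follow:

- The lifted observations satisfy the hypotheses of Appx. A with constant $G$, since $p_j\le B$.
- $H(Z'_j\mid Z'_{<j})=L_{j-1}$.
- $F_m=\mathbb E\log q(Z_{1:n})=-n\epsilon-\sum_{j<n}L_j$.

The function $q'$ is symmetric and has the same bound $\Lambda$, which is all that Appx. A uses about it. It is also a joint probability density on the lifted space. Gibbs' inequality gives $\mathbb E\log q'(Y',W)+H(Y',W)\le0$, and so

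$$F_{n-k}\le-H(Y')=-\sum_{j<n-k}L_j.$$

Therefore $F_{n-k}-F_m\le n\epsilon+kL_{n-k}$. As before, (7) and Lemma 8 yield (8) for the lifted quantities, now with $\Delta=n\epsilon/k+\eta+\beta$.

Fix $\sigma$. Draw a fresh $T$ and a fresh list $u_{1:J}\sim\rho^J$, and let $\omega_l$ be the weights used by the algorithm. Put

$$S=\frac1J\sum_lp_{j-1}(u_l\mid T),\qquad \omega_l^*=\frac{p_{j-1}(u_l\mid T)}{JS},\qquad x^*=\sum_l\omega_l^*u_l,$$

with arbitrary weights $\omega^*$ when $S=0$. Given $Z'_{<j}$, the lifted time $T'_j$ has density $S$, and the conditional law of $V'_j$ is $\omega^*$. Lemma 7 therefore reads

$$2\,\mathbb E\big[S\,d_{\rm H}^2(\omega,\omega^*)\big]\le K_j+2I_j.$$

On the event $\mathcal A=\{S\ge1/2\}$, split $\hat x-\bar x_m$ into three parts.

First, on $\mathcal A$ we have $\|\hat x-x^*\|^2\le D^2\,\mathrm{TV}^2(\omega,\omega^*)\le4D^2S\,d_{\rm H}^2(\omega,\omega^*)$. Hence

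$$\mathbb E\|\hat x-x^*\|^2\mathbf 1_{\mathcal A}\le2D^2(K_j+2I_j).$$

Second, $x^*-\bar x_{j-1}=(JS)^{-1}\sum_lp_{j-1}(u_l\mid T)(u_l-\bar x_{j-1})$. Given the data and $T$, the summands are independent and centered, with second moment at most $D^2B$. Hence

$$\mathbb E\|x^*-\bar x_{j-1}\|^2\mathbf 1_{\mathcal A}\le4D^2B/J.$$

Third, Pinsker's inequality gives

$$\mathbb E\|\bar x_{j-1}-\bar x_m\|^2\le\tfrac12D^2(L_{j-1}-L_m).$$

Finally, $S$ has mean one and variance at most $B/J$, so $\Pr(\mathcal A^c)\le4B/J$. The squared error never exceeds $D^2$. Using $\|a+b+c\|^2\le3(\|a\|^2+\|b\|^2+\|c\|^2)$ on $\mathcal A$, we obtain

$$\mathbb E\|\hat x-\bar x_m\|^2\le6D^2\big(K_j+2I_j+L_{j-1}-L_m\big)+16D^2B/J.$$

Average over $\sigma$ and apply (8). ∎

## Appendix D. Proofs of the Lower Bounds

Times are uniform on $[0,1]$ throughout. For $a\le b$, a uniform $a\times b$ matrix over $\mathbb F_2$ satisfies

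$$\Pr(\mathrm{rank}<a)\le\mathbb E[a-\mathrm{rank}]\le\mathbb E\big[2^{a-\mathrm{rank}}-1\big]\le2^{a-b}.\tag{10}$$

The last step counts nonzero vectors in the left kernel.

**Proof of Theorem 4.** Fix $\theta\in(0,1]$ and $d\in\{n-2k,\,n+k\}$. Divide $[0,1]$ into $2^d$ equal cells, and label them by a bijection $g$ onto $\mathbb F_2^d$. With probability $1-\theta$, let $X$ be the constant symbol $*$. Otherwise let $X(t)=\langle u,g(t)\rangle$, with $u$ uniform in $\mathbb F_2^d$.

Let $q_0$ give mass $1-\theta$ to the all-$*$ string and mass $\theta2^{-n}$ to each binary string. Put

$$q=(1-2^{-k})q_0+2^{-k}3^{-n}.$$

The successive conditionals of $q$ define a forecaster that does not depend on $g$. Given the times, an attainable binary string has true probability $\theta2^{-R}$, where $R$ is the rank of $g(T_1),\dots,g(T_n)$. Hence

$$n\epsilon\le\theta\log2\cdot\mathbb E[n-R]+2^{1-k}.$$

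We use two choices of parameters.

- Take $d=n-2k$ and $\theta=\alpha_1/4$. By (10), $n\epsilon/k\le2\theta+2^{1-k}\le\alpha_1$. Also $n-k$ observations determine $X$ except with probability at most $2^{-k}$, so $\eta\le L_{n-k}\le2^{-k}\le\alpha_2$.
- Take $d=n+k$ and $\theta=\alpha_2$. By (10), $n\epsilon\le2^{2-k}\le\alpha_1$. One observation reveals whether $X\equiv*$, so $\eta\le L_{n-k}\le\theta\log2\le\alpha_2$.

In both cases $m\ge d+k$. Condition on $X$ being binary. Except with probability at most $2^{-k}$, the Bayes interpolator is a point mass at $V$. In that event $d_{\rm H}^2(\nu,p_m)=1-\sqrt{\nu(V\mid T)}$.

Now choose $g$ uniformly at random. Given $u\ne0$, the signal is a uniformly random balanced labeling of the cells. The query lies in an unobserved cell except with probability at most $m2^{-d}$. Given the observations and such a query, each bit has probability at most $2^{d-1}/(2^d-m)$.

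Since $d\ge2k$ and $m\le3d$, we have $m2^{-d}\to0$ as $k\to\infty$, uniformly in $n$. Using $\sqrt{\nu(0)}+\sqrt{\nu(1)}\le\sqrt2$, the conditional mean of $\sqrt{\nu(V\mid T)}$ is at most $2^{-1/2}+o(1)$. For large $k_0$, some fixed $g$ therefore gives

$$\mathcal E(\nu)\ge\theta\big(1-2^{-1/2}-o(1)\big)\ge\theta/4.$$

The claim follows from $\max(\alpha_1/4,\alpha_2)\ge(\alpha_1+\alpha_2)/5$. ∎

**Proof of Theorem 5.** We use the following consequence of one-way functions (Håstad et al., 1999; Goldreich et al., 1986). There are polynomial-time computable functions $f_y:\{0,1\}^\kappa\to\{0,1\}$, indexed by $y\in\{0,1\}^\kappa$, such that no randomized polynomial-time oracle algorithm distinguishes $f_y$, for uniform $y$, from a uniformly random function with non-negligible advantage.

Put

$$\theta=2^{-\lceil(\log_2m)/2\rceil},\qquad d=\lfloor(1+\delta/2)\theta m\rfloor,\qquad \kappa=\lfloor m^{1/4}\rfloor.$$

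Then $\theta m\asymp\sqrt m$ and $\kappa=o(\theta m)$. Draw $u$ uniformly from $\mathbb F_2^d$, and let $y$ be its first $\kappa$ coordinates. Writing $[t]_r$ for the first $r$ binary digits of $t$, define

$$X(t)=\begin{cases}\langle u,[t/\theta]_d\rangle,&t<\theta,\\[2pt] f_y([t]_\kappa),&t\ge\theta.\end{cases}$$

*Forecasting is easy.* Before time $\theta$, the forecaster predicts a fair bit. It then solves the linear equations observed in $[0,\theta)$. If they determine $u$, it assigns probability $1-1/n$ to the implied value at every later time. Otherwise it continues with fair bits.

Among $n$ observations, $(1+\delta+o(1))\theta m$ fall before $\theta$ with probability $1-o(1)$. By (10), they determine $u$ with probability $1-o(1)$. The expected loss per observation is thus $o(1)$, and so is $\epsilon$.

*Bayes interpolation is accurate.* The signal is determined by $d$ bits, so

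$$(j+1)L_j\le\sum_{i\le j}L_i\le d\log2.$$

Hence $L_{\lfloor m/2\rfloor}\to0$.

*Efficient interpolation fails.* Among $m$ observations, at most $d-2\kappa$ fall before $\theta$ with probability $1-o(1)$. By (10), their coefficient vectors restricted to the last $d-\kappa$ coordinates are then linearly independent, except with probability at most $2^{-\kappa}$. In that event their values are independent fair bits, independent of $y$. Replacing these values by fresh fair bits therefore changes any algorithm's success probability by $o(1)$.

The resulting experiment can be simulated with oracle access to $f_y$ in time polynomial in $m$, and hence in $\kappa$. The forecaster's code does not depend on $u$. Replacing $f_y$ by a random function therefore changes the success probability negligibly.

Finally, except with probability at most $\theta+m2^{-\kappa}=o(1)$, the query satisfies $T\ge\theta$ and $[T]_\kappa$ differs from every observed prefix. Its value is then a fair bit independent of the algorithm's input. The success probability is at most $1/2+o(1)$. ∎
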